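# OPTIMAL CONVERGENCE OF IDEALIZED AMORTIZED PROXIMAL OPTIMIZATION VIA PROBING AND MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The idealized form of Amortized Proximal Optimization (APO) trains a model through an oracle that projects onto the manifold of its outputs. After $T$ calls, its global guarantee bounds the squared effective gradient by $O(\max\{L,CG\}\Delta/T)$. Here $L$, $G$ and $\Delta$ are the smoothness, gradient bound and initial gap of the loss, and $C$ is the curvature of the manifold. We give an algorithm that uses the same oracle, knows only $L$, and for convex losses replaces $\max\{L,CG\}$ by $\min\{L,\sqrt{LCG}\}$, up to terms of order $1/T^2$. This holds on every manifold of positive reach, and the leading term does not depend on the reach. Nonconvex losses are covered by the same theorem. We prove a matching lower bound for deterministic algorithms, with a known quadratic loss. We also show that if the reach is unrestricted, no deterministic algorithm improves on the order $L\Delta/T$, even at zero curvature.

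## 1 INTRODUCTION

As a function of a network's outputs, a training loss is usually smooth and convex. The difficulty of training then lies in the set $\mathcal M$ of outputs that the network can produce. The paper that introduced APO (Anonymous) uses this view to study the iteration

$$Z_{k+1}=\Pi\Big(Z_k-\frac1{2\lambda}\nabla\mathcal L(Z_k)\Big),\tag{1}$$

where the oracle $\Pi$ returns a nearest point of $\mathcal M$. Its Theorem 1 states that, for $\lambda\ge\max\{CG,L/4\}$, the smallest effective gradient in $T$ steps satisfies

$$\|g_T^*\|^2\le 16\lambda\Delta/T.\tag{2}$$

(The endpoint $L/4$ must be excluded. On $\mathcal M=\mathbb R$ with a Huber loss, the iterates can then alternate between two nonstationary points. Replacing $L/4$ by $L/2$ is enough.)

Standard arguments already remove $CG$ from (2): with $\lambda=L/2$, the rate is $O(L\Delta/T)$ on any closed set (Attouch et al., 2013; Abbaszadehpeivasti et al., 2021). This is the rate to beat. On an affine subspace, momentum achieves $O(L\Delta/T^2)$ for convex losses, so small curvature ought to help. Two obstacles arise. First, the oracle is global, so a query may be answered on another sheet of $\mathcal M$ with an unrelated tangent space. Second, the usual inequalities for nonconvex sets are governed by the reach, which is tiny when two sheets pass close together, even if both are flat.

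We overcome both obstacles and determine the optimal dependence on curvature. For convex losses, the results are as follows, up to absolute constants.

| Result | Reach $\tau$ | Squared effective gradient |
|---|---|---|
| APO, Theorem 1 | any | $\le\max\{L,CG\}\Delta/T$ |
| Projected gradient, known | any | $\le L\Delta/T$ |
| **Theorem 1** | $\tau>0$ | $\le\min\{L,\sqrt{LCG}\}\Delta/T+O_\tau(T^{-2})$ |
| **Theorems 1 and 2** | $\tau\ge G/L$ | optimal order $\min\{L,\sqrt{LCG}\}\Delta/T+L\Delta/T^2$ |
| **Theorems 1 and 3** | unrestricted | optimal order $L\Delta/T$ |

## 2 Accelerated Proximal Optimization

Let $Z$ collect the outputs $z_1,\dots,z_N$ on the training set, and let $\mathcal L(Z)=\sum_i\ell(z_i)$, with labels suppressed. The attainable outputs form a nonempty closed set $\mathcal M$. Minimizing the proximal objective $2\lambda\langle Z_k-q,Z\rangle+\lambda\|Z-Z_k\|^2$ over $\mathcal M$ gives a nearest point $\Pi(q)$. We count these minimizations, and allow ties to be broken arbitrarily.

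For $Z\in\mathcal M$, put

$$\|g(Z)\|=\inf\{\|\nabla\mathcal L(Z)+t(q-Z)\|:\ t\ge0,\ Z\text{ is a nearest point to }q\}.$$

On a smooth submanifold this is the norm of the *effective gradient*, the tangential part of $\nabla\mathcal L(Z)$.

### 2.1 Motivation for the probing step

For $\alpha\le1/L$, the ordinary step is $p=\mathrm{Plain}(x,\alpha)=\Pi(x-\alpha\nabla\mathcal L(x))$. It comes with a computable *residual*

$$\big\|\nabla\mathcal L(p)-\nabla\mathcal L(x)+(x-p)/\alpha\big\|\ \ge\ \|g(p)\|.\tag{3}$$

The normal part of the gradient can carry the query a distance $G/L$ from the current sheet, even at a stationary point. To move from $x$ towards a target $q$ without changing sheet, we make a short probe, magnify the response, and project again:

$$\eta=\min\Big\{1,\frac r{\|q-x\|}\Big\},\quad p=\Pi\big(x+\eta(q-x)\big),\quad \mathrm{Probe}_r(x,q)=\Pi\Big(x+\frac{p-x}\eta\Big).\tag{4}$$

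The first call filters out the normal part of $q-x$. For a tangential displacement of length $s$, the second query is then only $O(Cs^2)$ from the sheet.

### 2.2 Adaptive momentum

The algorithm runs in epochs. An epoch of length $n$ uses $\mu_0=0$ and

$$t_{n+1}=0,\qquad t_k=\sqrt{t_{k+1}^2+t_{k+1}+1},\qquad \mu_k=\frac{t_{k+1}}{t_k+1}\qquad(1\le k\le n).\tag{5}$$

This schedule is modelled on OGM-G and FISTA-G (Kim & Fessler, 2021; Lee et al., 2021). The epoch length doubles after a sufficient decrease of the loss and halves otherwise.

The algorithm also keeps a record $(\hat Z,\varepsilon)$. Whenever Plain returns a point with loss at most $\mathcal L(Z_0)$ and residual below $\varepsilon$, that point and its residual replace the record.

**Algorithm 1: Idealized APO with probing and momentum**

```
Input : Z_0 in M, smoothness L, budget T
Output: Ẑ
Z ← Z_0;  Ẑ ← Z_0;  ε ← ‖∇𝓛(Z_0)‖;  n ← 1
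repeat   (stop as soon as T oracle calls are made or ε = 0)
    r ← 2^(−calls so far) · ‖∇𝓛(Z_0)‖ / L
    x_0 ← Plain(Z, 1/L)
    for k ← 1, …, n do
        y_k ← x_{k−1} + μ_{k−1}(x_{k−1} − x_{k−2})      (y_1 = x_0)
        q_k ← y_k − ∇𝓛(y_k)/L
        x_k ← Probe_r(x_{k−1}, q_k)
    end
    Plain(x_n, min{1/L, r/‖∇𝓛(x_n)‖})
    Z' ← a point of least loss among x_0, …, x_n
    D ← 𝓛(Z) − 𝓛(Z');  Z ← Z'
    if D ≥ n²ε²/(2000 L) then n ← 2n     (success)
    else n ← n/2                         (failure)
return Ẑ
```

Appendix A shows that an epoch with $n=1$ always succeeds, so $n$ remains an integer.

## 3 Analysis of the Oracle Complexity

**(A1)** The loss $\mathcal L$ is bounded below and has an $L$-Lipschitz gradient.

Fix $\nu\in[0,L]$ such that $\mathcal L+\frac\nu2\|\cdot\|^2$ is convex. The choice $\nu=L$ is always valid, and $\nu=0$ is valid for convex losses such as cross-entropy. Both $L$ and $\nu$ are inherited from $\ell$. Define

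$$\Delta=\mathcal L(Z_0)-\inf\mathcal L,\qquad G=\min\big\{\sup\|\nabla\mathcal L\|,\ 4\sqrt{L\Delta}\big\},$$

where the infimum and supremum range over the whole output space. Thus $G$ is finite even when the gradient is unbounded.

The *reach* of $\mathcal M$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point.

**(A2)** The closed set $\mathcal M$ is a smooth embedded submanifold without boundary. Its unit-speed geodesics have acceleration at most $C$, and its reach is at least $\tau>0$.

The curvature condition is the one used for APO. Every compact smooth submanifold has positive reach. One may always take $C\le1/\tau$, and $C$ can be arbitrarily smaller.

### 3.1 Upper bound

**Theorem 1.** *There is an absolute constant $c$ such that, under A1, the output of Algorithm 1 has $\mathcal L(\hat Z)\le\mathcal L(Z_0)$ and satisfies the following.*

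*(a) On every closed set, $\|g(\hat Z)\|^2\le cL\Delta/T$.*

*(b) Under A2, for $T\ge24\log_2\big(2+2G/(L\tau)\big)$,*

$$\|g(\hat Z)\|^2\le c\left(\frac{\sqrt{L(\nu+CG)}\,\Delta}{T}+\frac{L\Delta+C\Delta^2/\tau}{T^2}\right).\tag{6}$$

*(c) Under A2 with $\tau\ge G/L$, the bound (6) holds for every $T\ge1$ without the term $C\Delta^2/\tau$.*

Part (a) shows that the algorithm never loses more than a constant factor against (2) or the known rate. Parts (b) and (c) improve the leading term by a factor of order $\sqrt{L/(\nu+CG)}$, which is unbounded for convex losses as $CG/L\to0$. If $\tau$ is known, the proof also permits any fixed probe radius $r\le\tau/2$, and the condition on $T$ is then unnecessary.

### 3.2 Lower bounds

We now consider any deterministic algorithm that is given the whole loss and $Z_0$, and makes at most $T$ arbitrary queries to $\Pi$. Call its output *admissible* if it lies in $\mathcal M$ and has loss at most $\mathcal L(Z_0)$. Both theorems use $N=12T$ examples with two outputs each, and the loss

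$$\ell(z)=\tfrac L2\big(z^{(1)}\big)^2.\tag{7}$$

Below, $c'>0$ is an absolute constant.

**Theorem 2.** *Let $L,\Delta,\kappa>0$ and $T\ge1$. For every such algorithm there are a connected manifold satisfying A2 with $CG\le\kappa L$ and $\tau\ge G/L$, a projection oracle for it, and a starting point of loss $\Delta$, such that the output, if admissible, satisfies*

$$\|g(\hat Z)\|^2\ge c'L\Delta\left(\frac{\sqrt{\min\{\kappa,1\}}}{T}+\frac1{T^2}\right).$$

Parts (a) and (c) of Theorem 1 therefore give the optimal order for convex losses, simultaneously in $L$, $CG$, $\Delta$ and $T$. The next theorem shows that some dependence on the reach is necessary in part (b).

**Theorem 3.** *Let $L,\Delta>0$ and $T\ge1$. For every such algorithm there are a finite union of disjoint straight lines (so $C=0$), a projection oracle for it, and a starting point of loss $\Delta$, such that the output, if admissible, satisfies $\|g(\hat Z)\|^2\ge c'L\Delta/T$.*

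## 4 Related Work

The $O(L\Delta/T)$ rate on closed sets follows from the descent and residual estimates for forward-backward splitting (Attouch et al., 2013). Abbaszadehpeivasti et al. (2021) give sharp bounds in the difference-of-convex formulation. Balashov et al. (2020) and Davis et al. (2020) study sets of positive reach. The three-point inequality of Davis et al. has weak convexity parameter $\nu+3G/\tau$, which exceeds $L$ once $\tau\le G/L$. Our Lemma 2 yields a parameter of order $\nu+CG$ instead. Lapucci & Scuppa (2026) prove convergence to stationary points for momentum methods with nonconvex constraints.

Without constraints, weakly convex functions can be handled with $O(\sqrt{L\nu}\,\Delta/\varepsilon^2)$ gradients. Carmon et al. (2018) obtained this up to logarithms, and Lan et al. (2023) removed the logarithms with a parameter-free method. The convex rate $O(L\Delta/T^2)$ is due to Kim & Fessler (2021), and to Lee et al. (2021) for composite problems. We claim no new rate in the flat case. From the last two papers we take the backward recursion and the comparison of each iterate with its predecessor and with the final iterate.

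On manifolds, following a tangent step by a projection is standard (Absil & Malick, 2012). Criscitiello & Boumal (2020) obtain complexity $\tilde O(\varepsilon^{-7/4})$ under stronger assumptions, including a Lipschitz Riemannian Hessian and access to the exponential map.

Our lower bounds use the resisting oracle of Nemirovski & Yudin (1983). They also use the idea of Carmon et al. (2021) of adding a separable nonconvex term to a quadratic chain. Splitting a chain between two components to defeat proximal oracles appears in Woodworth & Srebro (2016). A recent preprint (arXiv:2612.32206) proves an $\Omega(\varepsilon^{-2})$ projection bound for a known nonconvex objective over an unknown convex set. Here the objective is convex and the set is not. The additional tasks are to track curvature and to keep distant queries from revealing the solution.

## 5 Conclusions

For convex losses and positive reach, the APO oracle supports a rate with leading coefficient $\min\{L,\sqrt{LCG}\}$, and no deterministic algorithm achieves a smaller order. Attaining it requires no knowledge of the geometry. Like (2), the result concerns an exact oracle. The constants are large and have not been optimized. Lower bounds for randomized algorithms, and the best lower-order dependence on $\tau$ when $\tau<G/L$, are not settled here.

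## REFERENCES

H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). arXiv:2109.13566, 2021.

P.-A. Absil and J. Malick. Projection-like retractions on matrix manifolds. *SIAM J. Optim.*, 2012.

Anonymous. Online hyperparameter adaptation via amortized proximal optimization. Manuscript under double-blind review.

H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 2013.

M. Balashov, B. Polyak, and A. Tremba. Gradient projection and conditional gradient methods for constrained nonconvex minimization. *Numer. Funct. Anal. Optim.*, 2020.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 2018.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Math. Program.*, 2021.

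C. Criscitiello and N. Boumal. An accelerated first-order method for non-convex optimization on manifolds. arXiv:2008.02252, 2020.

D. Davis, D. Drusvyatskiy, and Z. Shi. Stochastic optimization over proximally smooth sets. arXiv:2002.06309, 2020.

H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 1959.

D. Kim and J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 2021.

G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

M. Lapucci and D. Scuppa. Fully convergent projection-based methods with momentum under nonconvex geometric constraints. arXiv:2607.22510, 2026.

J. Lee, C. Park, and E. Ryu. A geometric structure of acceleration and its role in making gradients small fast. *NeurIPS*, 2021.

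A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

*The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness.* arXiv:2612.32206, 2026.

## A Proof of Theorem 1

Write $h=G/L$, $\rho=\nu+CG$ and $\beta=L+\nu$. By A1, $\|\nabla\mathcal L(x)\|^2\le2L\Delta$ whenever $\mathcal L(x)\le\mathcal L(Z_0)$. Hence the record always satisfies $\varepsilon\le\min\{G,\sqrt{2L\Delta}\}$. Since $\|g(\hat Z)\|\le\varepsilon$, it suffices to bound $\varepsilon$, and we may assume $\varepsilon>0$.

### A.1 Estimates on any closed set

The function $\phi=\frac L2\|\cdot\|^2-\mathcal L$ is convex, and its gradient is $2L$-Lipschitz. Its Bregman divergence $B(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$ lies in $[0,\frac\beta2\|x-y\|^2]$. Let $q=y-\nabla\mathcal L(y)/L$. The standard cocoercivity inequality for $\phi$ gives

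$$\|\nabla\mathcal L(x)+L(q-x)\|^2=\|\nabla\phi(y)-\nabla\phi(x)\|^2\le4L\,B(x,y).\tag{8}$$

As a function of $u$, the sum $\mathcal L(u)+B(u,y)$ equals $\frac L2\|u-q\|^2$ plus a constant. Comparing its values at $x$ and $u$ gives

$$\mathcal L(x)+B(x,y)\le\mathcal L(u)+\tfrac\beta2\big(\|u-y\|^2-\|u-x\|^2\big)+e(u),\tag{9}$$

where

$$e(u)=L\langle q-x,u-x\rangle+\tfrac\nu2\|u-x\|^2.$$

At the start of an epoch, $x_0$ minimizes $\mathcal L+B(\cdot,Z)$ over $\mathcal M$. Thus $B(x_0,Z)\le\mathcal L(Z)-\mathcal L(x_0)\le D$, and (8) gives $\varepsilon^2\le4LD$. **So every epoch with $n=1$ succeeds.** The same argument with $1/\alpha$ in place of $L$ shows that no Plain step increases the loss.

### A.2 Geometry of the probing step

Assume A2. Let $\delta$ denote intrinsic distance and $P_x$ the projector onto the tangent space at $x$. For a vector $d$ based at $x$, write $d^\parallel=P_xd$ and $d^\perp=d-P_xd$.

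Since $\mathcal M$ is closed, it is geodesically complete. Taylor expansion along geodesics gives

$$\operatorname{dist}(x+d,\mathcal M)\le\|d^\perp\|+\tfrac C2\|d^\parallel\|^2.\tag{10}$$

For any vector $m$ and any $u\in\mathcal M$ with $\delta=\delta(x,u)<\infty$, it also gives

$$\|(u-x)^\perp\|\le\tfrac C2\delta^2,\qquad \langle m,u-x\rangle\le\|P_xm\|\delta+\tfrac C2\|m\|\delta^2.\tag{11}$$

By polarization, the second fundamental form has norm at most $C$. Parallel transport over length $\delta$ therefore moves a unit tangent vector by at most $C\delta$, so

$$\big|\,\|P_um\|-\|P_xm\|\,\big|\le C\delta(x,u)\|m\|.\tag{12}$$

We use two facts from Federer (1959, Theorem 4.8). The map $\Pi$ is 2-Lipschitz on the set of points within $\tau/2$ of $\mathcal M$. Also, $\Pi(x+m)=x$ if $m$ is normal at $x$ and $\|m\|<\tau$.

**Lemma 1.** *Let $x\in\mathcal M$, $p=\Pi(x+d)$ and $b=\|d^\perp\|+\frac C2\|d^\parallel\|^2$. If $\min\{\|d\|,b\}\le\tau/2$, then*

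$$\delta(x,p)\le2\|d^\parallel\|,\qquad\|P_x(x+d-p)\|\le2C\|d^\parallel\|\,b.$$

*Proof.* The segment from $x+d^\perp$ to $x+d$ stays within $\tau/2$ of $\mathcal M$. Its projection joins $x$ to $p$ and has length at most $2\|d^\parallel\|$. The vector $x+d-p$ is normal at $p$ and has norm at most $b$ by (10). Now apply (12). ∎

**Lemma 2.** *Let $r\le\tau/2$, $x^+=\mathrm{Probe}_r(x,q)$, $d=q-x$, $s=\|d^\parallel\|$ and $v=x^+-x$. Suppose $\|d^\perp\|\le2h$ and $C(s+h)\le1/100$.*

*(i) We have $s^2\le2\|v\|^2$ and $|\langle q-x^+,v\rangle|\le34C(s+h)\|v\|^2$.*

*(ii) If also $Cs^2\le\min\{\tau/8,h/17\}$, then*

$$\delta(x,x^+)\le4s,\qquad\|q-x^+\|\le3h,\qquad\|P_{x^+}(q-x^+)\|\le17Chs.$$

*Proof.* Let $w=(p-x)/\eta$, with $p$ and $\eta$ as in (4). Apply Lemma 1 to $\eta d$, and use (11) and $\eta\le1$, to get

$$\|w\|\le2s,\qquad\|w^\perp\|\le2Cs^2,\qquad\|w^\parallel-d^\parallel\|\le4Chs+C^2s^3.$$

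By (10), $\|v-w\|=\operatorname{dist}(x+w,\mathcal M)\le4Cs^2$, whichever sheet contains $x^+$. Therefore

$$\|v^\perp\|\le6Cs^2,\qquad\|v-d^\parallel\|\le7Cs^2+4Chs\le0.07s.$$

This implies $s^2\le2\|v\|^2$. It also implies

$$|\langle d-v,v\rangle|\le\|d^\perp\|\|v^\perp\|+\|d^\parallel-v\|\|v\|\le12Chs^2+7C(s+h)s\|v\|,$$

which proves (i).

For (ii), Lemma 1 applies to $w$, with $b\le4Cs^2\le\tau/2$. It gives $\delta(x,x^+)\le4s$ and $\|P_x(w-v)\|\le16C^2s^3$. Hence

$$\|P_x(d-v)\|\le4Chs+17C^2s^3\le5Chs.$$

Also $\|d-v\|\le2h+7Cs^2+4Chs\le3h$. Finally, (12) gives $\|P_{x^+}(d-v)\|\le5Chs+12Chs$. ∎

### A.3 One epoch

Put $j_k=n+1-k$ and $v_k=x_k-x_{k-1}$, with $v_0=0$. Define weights by

$$a_{n+1}=1,\qquad a_k=\frac{t_k}{t_k+1}\,a_{k+1},\qquad b_k=a_{k+1}-a_k=\frac{a_k}{t_k}.$$

**Lemma 3.** *For $1\le k\le n$,*

$$1-\mu_k^2\ge\frac2{j_k+1},\qquad a_k\le\frac{24}{(j_k+2)^2},\qquad b_k\le\frac{48}{(j_k+1)(j_k+2)^2}.$$

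*Moreover,*

$$\sum_{k=1}^n\Big[a_k\big(\mu_{k-1}^2\|v_{k-1}\|^2-\|v_k\|^2\big)+b_k\big(\|y_k-x_n\|^2-\|x_k-x_n\|^2\big)\Big]=0.\tag{13}$$

*Proof.* Extend the recursion in (5) to $t_0$. We have $t_n=1$ and $t_{k+1}+\frac12\le t_k\le t_{k+1}+1$, so $(j_k+1)/2\le t_k\le j_k$. The first bound follows from $(t_k+1)^2-t_{k+1}^2\ge2(t_k+1)$.

Since $t_i(t_i+1)=t_{i-1}^2-1$,

$$a_k=\prod_{i=k}^n\frac{t_i^2}{t_{i-1}^2-1}=\frac1{t_{k-1}^2}\prod_{i=k-1}^{n-1}\frac1{1-t_i^{-2}}\le\frac1{t_{k-1}^2}\prod_{m\ge3}\frac{m^2}{m^2-4}=\frac6{t_{k-1}^2}.$$

This gives the other two bounds.

Let $X_k=\|x_k-x_n\|^2$. For $k\ge2$ we have $b_k\mu_{k-1}=b_{k-1}$ and

$$\|y_k-x_n\|^2=X_{k-1}+\mu_{k-1}(X_{k-1}-X_{k-2})+\mu_{k-1}(1+\mu_{k-1})\|v_{k-1}\|^2.$$

The $X$-terms in (13) thus telescope to $b_n\|v_n\|^2$, which cancels $-a_n\|v_n\|^2$. For $k<n$, the coefficient of $\|v_k\|^2$ is

$$-a_k+a_{k+1}\mu_k^2+b_k(1+\mu_k)=\frac{b_k}{t_k+1}\big(1-t_k^2+t_{k+1}^2+t_{k+1}\big)=0.\qquad∎$$

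**Lemma 4.** *Assume A2, and let $\varepsilon$ be the record at the end of an epoch. The epoch succeeds if*

$$r\le\tau/2,\qquad n^2\rho\le10^{-5}L,\qquad Cn^2\varepsilon^2\le\tau L^2.$$

*Proof.* Suppose instead that $D<n^2\varepsilon^2/(2000L)$, and set $V=2\sqrt{D/L}$. The hypotheses, together with $\varepsilon\le G$ and $D\le\Delta$, give

$$LV\le2\sqrt{L\Delta},\qquad C(V+2h)\le\frac{3\cdot10^{-5}}n,\qquad2CV^2\le\min\Big\{\frac\tau8,\frac h{17}\Big\}.\tag{14}$$

Let $s_k=\|P_{x_{k-1}}(q_k-x_{k-1})\|$. Let $e_k$ be the error term in (9) for $(x,y)=(x_k,y_k)$.

*Step 1: the iterates stay on one sheet.* We show by induction that $\mathcal L(x_k)\le\mathcal L(x_0)$, that $\|v_k\|\le V$, and that all hypotheses of Lemma 2 hold at step $k$.

Assume this for the earlier steps. Then $\|\nabla\mathcal L(y_k)\|\le\sqrt{2L\Delta}+LV\le4\sqrt{L\Delta}$, so $\|\nabla\mathcal L(y_k)\|\le G$. Since

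$$q_k-x_{k-1}=\mu_{k-1}v_{k-1}-\nabla\mathcal L(y_k)/L,$$

we get $s_k\le V+h$. For $k\ge2$, Lemma 2(ii) and (11) bound the normal part of $v_{k-1}$ at $x_{k-1}$ by $8Cs_{k-1}^2\le h$. The normal part of $q_k-x_{k-1}$ is therefore at most $2h$, and Lemma 2(i) applies. With (14) and Lemma 3, it gives

$$e_k(x_{k-1})\le\Big(34LC(V+2h)+\frac\nu2\Big)\|v_k\|^2\le\frac L{4n}\|v_k\|^2\le\frac\beta4(1-\mu_k^2)\|v_k\|^2.$$

Sum (9) over steps $i\le k$, taking $u=x_{i-1}$ at step $i$. This yields

$$\frac L4\Big(\|v_k\|^2+\sum_{i<k}(1-\mu_i^2)\|v_i\|^2\Big)\le\mathcal L(x_0)-\mathcal L(x_k)\le D.\tag{15}$$

So $\mathcal L(x_k)\le\mathcal L(x_0)$ and $\|v_k\|\le V$. Since $Cs_k^2\le2CV^2$, the hypothesis of Lemma 2(ii) follows from (14). This completes the induction.

Taking $k=n$ in (15) and using Lemmas 2(i) and 3, we also obtain

$$\sum_{k=1}^n\frac{s_k^2}{j_k+1}\le\frac{4D}L.\tag{16}$$

*Step 2: the accumulated error is small.* Suppose $\sigma\ge s_k$ and $\delta(x_k,u)\le4\sigma$. By (11) and Lemma 2(ii),

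$$e_k(u)\le68CG\sigma^2+24CG\sigma^2+8\nu\sigma^2\le92\rho\sigma^2.$$

For $u=x_{k-1}$ take $\sigma=s_k$. For $u=x_n$ take $\sigma=S_k:=\sum_{i\ge k}s_i$. Cauchy–Schwarz gives $S_k^2\le j_k\sum_{i\ge k}s_i^2$. By Lemma 3 and (16),

$$\sum_k(a_ks_k^2+b_kS_k^2)\le\sum_is_i^2\Big(\frac{24}{(j_i+2)^2}+\sum_{j\ge j_i}\frac{48}{(j+2)^2}\Big)\le54\sum_i\frac{s_i^2}{j_i+1}\le\frac{216D}L.$$

*Step 3: the last iterate is nearly stationary.* At each step $k$, use (9) with $u=x_{k-1}$ and weight $a_k$, and with $u=x_n$ and weight $b_k$. Add all these inequalities.

Because $a_k+b_k=a_{k+1}$, the loss terms telescope to $a_1(\mathcal L(x_0)-\mathcal L(x_n))$ on the right. The quadratic terms vanish by (13). Dropping all Bregman terms except the last leaves

$$B(x_n,y_n)\le a_1D+92\cdot216\,\frac{\rho D}L\le\frac{25D}{n^2}.$$

By (8), Lemma 2(ii) and $s_n\le\sqrt2V$,

$$\|g(x_n)\|\le\frac{10\sqrt{LD}}n+17CGs_n\le\frac{11\sqrt{LD}}n.$$

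Let $p$ be the result of the closing Plain step, with step size $\alpha$. Its loss is at most $\mathcal L(x_n)\le\mathcal L(Z_0)$. Lemma 1 gives $\|p-x_n\|\le2\alpha\|g(x_n)\|$, so its residual (3) is at most $4\|g(x_n)\|$. Hence $\varepsilon^2\le1936LD/n^2<\varepsilon^2$, a contradiction. ∎

### A.4 Counting the oracle calls

*Proof of Theorem 1.* Let epoch $i$ have length $n_i$ and final record $\varepsilon_i$. Let $\varepsilon\le\varepsilon_i$ be the record after $T$ calls. Let $\mathcal F$ be the set of failed epochs, and $\bar n$ the value of $n$ when the algorithm stops.

Match each failure of length $n$ with the most recent success of length $n/2$. Distinct failures have distinct matches. The records decrease, and the total decrease of the loss is at most $\Delta$, so

$$\sum_{i\in\mathcal F}n_i^2\varepsilon_i^2\le8000L\Delta.\tag{17}$$

The unmatched successes have lengths $1,2,\dots,\bar n/2$. The last of these gives $\bar n\le90\sqrt{L\Delta}/\varepsilon$, and this also holds if $\bar n=1$. An epoch uses $2n+2\le4n$ calls. Therefore

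$$T\le6\sum_{i\in\mathcal F}n_i+\frac{720\sqrt{L\Delta}}\varepsilon.\tag{18}$$

(a) By (17), $\sum_{\mathcal F}n_i\le8000L\Delta/\varepsilon^2$. Substitute this in (18) and use $\varepsilon\le\sqrt{2L\Delta}$.

(b) Let $T_0=\log_2(2+2G/(L\tau))$. Lengths at most double, so the epochs that start before $T_0$ calls have total length at most $2T_0$. They contribute at most $12T_0\le T/2$ to (18).

Every later epoch has $r\le\tau/2$. If it fails, Lemma 4 gives

$$\frac1{n_i}\le\sqrt{\frac{10^5\rho}L}+\frac{\varepsilon_i}L\sqrt{\frac C\tau},\qquad\text{so}\qquad n_i\le n_i^2\varepsilon_i^2\left(\frac{\sqrt{10^5\rho/L}}{\varepsilon^2}+\frac{\sqrt{C/\tau}}{L\varepsilon}\right).$$

By (17) and (18), for an absolute constant $c_1$,

$$T\le c_1\left(\frac{\sqrt{L\rho}\,\Delta}{\varepsilon^2}+\frac{\Delta\sqrt{C/\tau}}\varepsilon+\frac{\sqrt{L\Delta}}\varepsilon\right).$$

One of the three terms in parentheses is at least $T/(3c_1)$, which proves (6).

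(c) Here $T_0\le2$. For $T<48$, use $\varepsilon^2\le2L\Delta$. Otherwise let $A=\sqrt{LCG}\,\Delta/T$, so that $C\Delta^2/(\tau T^2)\le A^2/G^2$. If $A\le G^2$, this term is at most $A$. If $A>G^2$, then $\varepsilon^2\le G^2<A$ directly. ∎

## B Proof of Theorem 2

Notation is local to Appendices B and C. Define

$$\varphi(u)=\frac{u^2}{(1+u^2)(1+\exp u)},\qquad\Phi(u)=\int_0^u\varphi.$$

Then $0\le\varphi(u)\le\min\{1,|u|\}$, $|\varphi'|\le1$ and $\Phi\le\log2<1$. Also, $\varphi(u)\ge1/20$ when $u\le1$ and $|u|\ge1/2$.

The first lemma says that an unfinished chain has a large gradient.

**Lemma 5.** *Let $0<\zeta\le1$, $u_0=1$ and $u_K=u_{K+1}=0$. Suppose $\pi\in\mathbb R^K$ satisfies*

$$\pi_j\le2u_j-u_{j-1}-u_{j+1}-\zeta\varphi(u_j)\qquad(1\le j\le K).$$

*Then $\|\pi\|\ge K^{-3/2}$, $\|\pi\|\ge10^{-3}\zeta^{3/4}$ and $\|\pi\|_\infty\ge10^{-4}\zeta$.*

*Proof.* Summation by parts gives $\sum_jj\pi_j\le-1$. The first bound follows by Cauchy–Schwarz.

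Put $m=\zeta^{-1/2}$ and $d_j=u_j-u_{j+1}$, so that $d_j-d_{j-1}\ge\zeta\varphi(u_j)+\pi_j$. Let $i$ be the last index with $u_i\ge1$. Call $j\in(i,K]$ *outer* if $|u_j|\ge1/2$, and *inner* otherwise. If either remaining bound fails, then both of the following hold.

- Over any set $I$ of outer indices, the increments $d_j-d_{j-1}$ sum to at least $|I|\zeta/40-10^{-5}/m$.
- Over any set of at most $81m$ inner indices, they sum to at least $-0.009/m$.

These are immediate if $\|\pi\|_\infty<10^{-4}\zeta$. If $\|\pi\|<10^{-3}\zeta^{3/4}$, the first follows from $\zeta/20+\pi_j\ge\zeta/40-10\pi_j^2/\zeta$, and the second from Cauchy–Schwarz.

Let $k>i$ be the first index with $u_k<1/2$. All indices strictly between $i$ and $k$ are outer. If $k-1-i\ge m$, the first property and $d_i>0$ give $d_{k-1}\ge0.024/m$. Otherwise $k-i\le2m$, so some $l\in[i,k-1]$ has $d_l\ge1/(4m)$. The first property again gives $d_{k-1}\ge0.024/m$.

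Now let $k\le j\le K$, and suppose $d_l\ge1/(80m)$ for $k-1\le l<j$. Then at most $80m+1\le81m$ of the indices $k,\dots,j$ are inner. Hence

$$d_j\ge\frac{0.024-0.009-10^{-5}}m\ge\frac1{80m}.$$

By induction $d_K>0$, contradicting $u_K=u_{K+1}$. ∎

*Proof of Theorem 2.* Dilating the space or rescaling the loss preserves $CG/L$, $\tau L/G$ and $\|g\|^2/(L\Delta)$. It therefore suffices to build an instance with $L=1$ and some $\Delta\in(0,1]$. Then $G\le4$. Set

$$\gamma=\frac{\min\{\kappa,1\}}{48},\qquad n=\min\{T,\lceil\gamma^{-1/2}\rceil\},\qquad K=n+T+1,\qquad a=\frac{n}{2\sqrt K}.$$

Note that $K\le3T$ and $K\gamma a^2\le1$.

*Step 1: a hard graph.* For $x\in\mathbb R^K$, let

$$\psi(x)=-\gamma a^2\sum_{j=1}^K\Phi(x_j/a),\qquad w(x)=1+\tanh\psi(x).$$

We have $\psi\ge-1$, $\|\nabla\psi\|^2\le\gamma$ and $\|\nabla^2\psi\|\le\gamma$. Consequently

$$0.23<w<2,\qquad\|\nabla w\|^2\le\gamma,\qquad\|\nabla^2w\|\le2\gamma,\qquad|\partial_jw(x)|\le\gamma|x_j|.\tag{19}$$

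Split the output space into the first outputs, which enter the loss, and the second outputs, which do not. Take orthonormal vectors $e,U_0,\dots,U_K$ in the first part and $V_0,\dots,V_K,W_1,W_2$ in the second. With the conventions $x_0=a$ and $x_{K+1}=0$, define

$$Z(x,y)=ye+\frac12\sum_{j=0}^K\big[(x_j-x_{j+1})U_j+(x_j+x_{j+1})V_j\big].$$

This is an affine isometry, since $e$ and the vectors $E_j=\partial Z/\partial x_j=\frac12(U_j+V_j-U_{j-1}+V_{j-1})$ are orthonormal. They are also orthogonal to $Z(0,0)$. On the graph of $w$, the loss is

$$F(x)=\frac12w(x)^2+\frac18\sum_{j=0}^K(x_j-x_{j+1})^2.$$

Let $Z_0$ be the point of the graph with $x_j=a\max\{1-j/n,0\}$. Its loss satisfies $0<\Delta\le\frac12+\frac{a^2}{8n}\le1$.

*Step 2: the manifold.* To intercept distant queries, we stack copies of the graph and join them along a helix. Fix a smooth function $H$ that vanishes on $[-1,1]$ and satisfies $H(\vartheta+2\pi)=H(\vartheta)+12$. Let $\mathcal M$ be the image of $\mathbb R^{K+1}$ under

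$$\Psi(x,\sigma)=Z\big(x,\,w(x)+H(\sigma/R)\big)+R\big(\cos(\sigma/R)-1\big)W_1+R\sin(\sigma/R)W_2.$$

For large $R$, the singular values of $D\Psi$ lie in $[1,\sqrt2]$ and $\|D^2\Psi\|\le3\gamma$. We may thus take $C=3\gamma$, which gives $CG\le\kappa$.

Consider image points $z,z'$ with $\|z-z'\|<8$. Their angles $\sigma/R$ differ by $2\pi k+O(1/R)$ for an integer $k$. Their $e$-coordinates then differ by at least $12|k|-2-O(1/R)$, which forces $k=0$. For large $R$, their parameters are consequently within $\sqrt2\|z-z'\|$ of each other. So $\Psi$ is an embedding with closed image, and $\delta(z,z')\le2\|z-z'\|$. By (11),

$$\|(z'-z)^\perp\|\le6\gamma\|z'-z\|^2\le\|z'-z\|^2/8.$$

The bound $\|(z'-z)^\perp\|\le\|z'-z\|^2/8$ is trivial when $\|z-z'\|\ge8$. A closed submanifold has reach at least $\tau$ if $\|(z'-z)^\perp\|\le\|z'-z\|^2/(2\tau)$ for all pairs of its points (Federer, 1959, Theorem 4.18). Hence the reach is at least $4\ge G$.

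*Step 3: the oracle's answers.* Let $q$ be orthogonal to $W_1$ and $W_2$. Put $\xi_j=\langle q,E_j\rangle$ and $\omega=\langle q,e\rangle$. Up to an additive constant, $\|q-\Psi(x,\sigma)\|^2$ equals

$$\|x-\xi\|^2+\big(\omega-w(x)-H(\sigma/R)\big)^2+2R^2\big(1-\cos(\sigma/R)\big).$$

For any $x$, some angle in $2\pi\mathbb Z$ makes the last two terms sum to at most 36. For large $R$, a minimizing angle is therefore within 1 of some $2\pi k$. Since $H$ is constant there, the angle equals $2\pi k$.

Every nearest point thus has the form $Z(x,w(x)+12k)$, with $|\omega-w(x)-12k|\le6$. Optimality in $x_j$ and (19) give $|x_j-\xi_j|\le6\gamma|x_j|$. In particular,

$$\xi_j=0\ \Longrightarrow\ x_j=0.\tag{20}$$

*Step 4: the resisting oracle.* Fix $e$, and $U_j,V_j$ for $j<n$, in advance. These determine $Z_0$. Treat the output as query number $T+1$.

On receiving query $t$, choose $U_{n+t-1}$ and $V_{n+t-1}$ orthogonal to all queries so far and to all vectors already chosen. At the end, choose $U_K,V_K,W_1,W_2$ in the same way. The dimension $N=12T$ leaves enough room.

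Query $t$ then has $\xi_j=0$ for $j\ge n+t$. By (20), its answer has $x_j=0$ for these $j$. The answer can therefore be computed from the vectors already chosen, and it is correct for the final manifold. An output in $\mathcal M$ is its own nearest point, so it has $x_K=0$.

*Step 5: the output has a large gradient.* An admissible output has loss at most 1. It therefore lies on the copy $k=0$, with $0.23<w\le\sqrt2$, and so $w^2(2-w)\ge1/16$. With $u=x/a$,

$$\frac4a\,\partial_jF(x)=2u_j-u_{j-1}-u_{j+1}-4\gamma\,w^2(2-w)\,\varphi(u_j).\tag{21}$$

Lemma 5 applies to $\pi=4\nabla F(x)/a$ with $\zeta=\gamma/4$. Since $\|D\Psi\|\le\sqrt2$,

$$\|g(\hat Z)\|^2\ge\frac12\|\nabla F(x)\|^2\ge\frac{a^2}{32}\max\{K^{-3},10^{-6}\zeta^{3/2}\}.$$

If $n=T$, then $K^{-3}\ge1/(27n^3)$. Otherwise $\zeta^{3/2}\ge1/(8n^3)$. As $a^2\ge n^2/(12T)$, the right side is at least an absolute constant times $1/(nT)$. Finally, $1/n\ge\max\{1/T,\sqrt\gamma/2\}$. ∎

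## C Proof of Theorem 3

*Proof.* Run the construction of Appendix B with $\kappa=1$. Let $\mathcal Z$ consist of $Z_0$ and the $T+1$ answers. Each $z\in\mathcal Z$ has the form $Z(x,w(x)+12k)$ with $x_K=0$.

If $\mathcal L(z)\le\Delta$, then (21) and the last bound of Lemma 5 give an index $j$ with $|\partial_jF(x)|\ge c_2/\sqrt T$, for an absolute constant $c_2>0$. For the other points take $j=1$.

Choose orthonormal vectors $W_z$, $z\in\mathcal Z$, among the second outputs, orthogonal to all queries and all vectors chosen before. Let $\mathcal M'$ be the union of the lines

$$z(s)=z+s\big(E_j+\partial_jw(x)\,e+W_z\big),\qquad s\in\mathbb R.$$

Their $W_z$-components show that these lines are pairwise disjoint.

We claim that the recorded answers are also nearest points in $\mathcal M'$. Fix a query $q$ and a point $z(s)$. Let $x'$ be $x$ with $s$ added to its $j$th coordinate. Define

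$$b=|\langle q-z(s),e\rangle|,\qquad b'=\min_{k'\in\mathbb Z}|\langle q,e\rangle-w(x')-12k'|.$$

By (19), $b'\le\min\{6,\,b+\gamma s^2\}$, so $b'^2-b^2\le12\gamma s^2$. Compare $z(s)$ with the point $Z(x',w(x')+12k')\in\mathcal M$ that attains $b'$. This gives

$$\|q-z(s)\|^2\ge\operatorname{dist}(q,\mathcal M)^2+(1-12\gamma)s^2\ge\operatorname{dist}(q,\mathcal M)^2.$$

The recorded answer lies in $\mathcal M'$ and attains $\operatorname{dist}(q,\mathcal M)$, which proves the claim.

The algorithm therefore produces the same output on $\mathcal M'$. If that output is admissible, it equals its recorded answer, a point $z\in\mathcal Z$ with $\mathcal L(z)\le\Delta$. Its effective gradient along its line satisfies

$$\|g(z)\|^2=\frac{|\partial_jF(x)|^2}{2+|\partial_jw(x)|^2}\ge\frac{c_2^2}{3T}.$$

Rescaling as in Appendix B completes the proof. ∎
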